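# Iteration Lower Bounds for Alternating SDP Bi-clustering by Color Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent method for block bi-clustering alternates between two semidefinite programs (SDPs), one for the rows and one for the columns. Without noise, it is exact after one round. In this paper, we follow its iterates on a family of Gaussian checkerboards, made of small clusters that carry an integer pattern $B$ and of large, well-separated background clusters. The numbers of clusters are correctly specified and each SDP is solved exactly. For an explicit range of noise levels and an explicit number of rounds, we prove that the algorithm started at the identity performs, with high probability, exactly the steps of color refinement on $B$. For one pattern, exact recovery occurs only after $\Theta(K)$ rounds, where $K$ is the number of clusters per side. This can be $\Theta(\sqrt n)$ rounds for a matrix with $n$ rows. For another pattern, $e^{\Omega(K)}$ rounds fail at a noise level within a constant factor of one at which a single round succeeds. We also construct instances with a fixed number of clusters, comparable cluster sizes and arbitrarily small noise, on which a positive definite initial value fails for $e^{\Omega(n)}$ rounds.

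## 1 Introduction

Block bi-clustering partitions the rows and the columns of a data matrix so that the mean is constant on each block. The two partitions inform each other. Averaging over good column clusters removes noise from the rows, and better row clusters then remove noise from the columns. This is the reason to alternate between the two sides, and it raises the question of how much repeated alternation can achieve.

Anonymous (n.d.) implements the alternation with the $K$-means SDP of Peng & Wei (2007). That work proves that one round is exact in the absence of noise, from every positive definite initial value. For a noisy $n\times m$ matrix with comparable dimensions and cluster sizes, it gives Frobenius error bounds of order $1/\sqrt n$ and $1/\sqrt m$ from the identity. The order of these bounds is the same in every round. Its experiments, however, improve with iteration and converge in fewer than five rounds. One may therefore hope for three stronger guarantees: fast convergence, a weaker noise condition after several rounds, and freedom in the initial value under noise.

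A single $K$-means SDP is well understood when it succeeds. Exact recovery conditions are given by Li et al. (2020) and Chen & Yang (2021), and exponential error bounds by Giraud & Verzelen (2018). Ames (2014) treats a joint SDP for bi-clustering. For Lloyd-type iterations, logarithmically many rounds suffice under suitable separation and initialization conditions (Lu & Zhou, 2016; Han et al., 2022). On the negative side, Lloyd's algorithm is slow on worst-case inputs (Vattani, 2011) and freezes in high dimension (Lederman et al., 2026). Even et al. (2025) prove low-degree lower bounds for bi-clustering with random block means. These results do not describe a sequence of SDPs whose solutions are fractional, depend on the noise, and are far from the truth. To our knowledge, no lower bound on the number of rounds of the alternating SDP algorithm was known.

Our description uses color refinement, which repeatedly splits the vertices of a graph according to their numbers of neighbors in the current classes. Its matrix version is due to Grohe et al. (2014). Kersting et al. (2014) relate it to a conditional gradient method over doubly stochastic matrices. That connection is deterministic. Ours is created by the noise, since the noiseless algorithm finishes in one round.

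We prove the following results for Gaussian noise, correct numbers of clusters and exactly solved subproblems. Each holds with high probability.

- Every square integer matrix $B$ with distinct rows and distinct columns can be embedded in a checkerboard with unequal cluster sizes on which, in a range of noise levels and up to an explicit horizon, the algorithm performs color refinement on $B$ (Theorem 2).
- There are instances on which the algorithm is eventually exact, but its squared error decreases only linearly for $\Theta(K)$ rounds. The number of rounds can be $\Theta(\sqrt n)$, or $\Theta(n^{1/3})$ for square matrices (Theorem 3).
- There are instances on which the truth is a fixed point, yet $e^{\Omega(K)}$ rounds fail to approach it. Dividing the noise level by an absolute constant makes one round exact (Theorem 3).
- The $O(1/\sqrt n)$ bound does not extend to all positive definite initial values, even for fixed block means, comparable cluster sizes and arbitrarily small noise (Theorem 4).

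Section 2 defines the instances and color refinement. Section 3 recalls the algorithm and describes the solutions of one subproblem. Section 4 gives the error analysis, and Section 5 applies it to three patterns. The proofs are in the appendices.

## 2 Checkerboard model and color refinement

### 2.1 Model

We observe $X=M+N\in\mathbb R^{n\times m}$, where the $N_{ij}$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$. Fix an $L\times L$ integer matrix $B$, $L\ge2$, with distinct rows and distinct columns.

The rows form $R$ *background clusters* $C_1,\dots,C_R$ of size $b$ and $L$ *core clusters* of size $a$. The columns form $R'$ background clusters $E_1,\dots,E_{R'}$ of size $b'$ and $L$ core clusters of size $a$. Write $\Gamma$ and $\Gamma'$ for the sets of core rows and core columns. Thus
$$n=Rb+aL,\qquad m=R'b'+aL,\qquad K_R=R+L,\qquad K_C=R'+L .$$
Let $k(i)=k$ for $i\in C_k$ and $k(i)=0$ for $i\in\Gamma$. Define $l(j)$ likewise for the columns. For $h,\delta>0$, set
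$$M_{ij}=\begin{cases}\delta B_{uv},& i\text{ in core row cluster }u,\ j\text{ in core column cluster }v,\\ h\,(k(i)+l(j)),&\text{otherwise.}\end{cases}\tag{1}$$

The *membership matrix* of a partition has entry $1/|G|$ when both indices lie in the same class $G$, and entry zero otherwise. It is an orthogonal projection. The true row and column membership matrices are $U^\star$ and $V^\star$.

Throughout, $\gamma$ is a sufficiently large absolute integer constant, and we assume
$$\begin{gathered}\gamma L\le R\le Lb,\qquad R'\ge\gamma L,\qquad b\ge\gamma(aL+R'+\ell),\\ b'=\gamma Lb,\qquad \ell\ge\ln(mn),\qquad h\ge\gamma\sigma .\end{gathered}\tag{2}$$
The parameter $\ell$ controls the failure probability and the number of rounds that we follow. The core signal strength $\rho$ will be compared with a scale $\Lambda$:
$$\rho:=\frac{a^2\delta^2}{\sigma^2},\qquad \Lambda:=(L+\ell)b+a(R+R').$$
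We write $N_{S,T}$ for a submatrix, $e_i$ for a coordinate vector, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm.

### 2.2 Color refinement

Let $\mathcal R_1$ be the partition of the rows of $B$ with a single class. For $p\ge1$, define two partitions as follows.

- Two columns lie in the same class of $\mathcal C_p$ if they have equal sums over every class of $\mathcal R_p$.
- Two rows lie in the same class of $\mathcal R_{p+1}$ if they have equal sums over every class of $\mathcal C_p$.

By induction, each partition refines its predecessor, so both sequences are constant for $p\ge L$. The limit is the coarsest equitable partition of $B$ (Grohe et al., 2014). The numbers of missing classes are
$$t_p:=L-|\mathcal R_p|,\qquad t'_p:=L-|\mathcal C_p| .$$

Let $\bar P_p,\bar Q_p$ be the $L\times L$ membership matrices of $\mathcal R_p,\mathcal C_p$. Let $P_p$ be the $n\times n$ membership matrix obtained by keeping the background clusters and merging the core clusters according to $\mathcal R_p$. Define $Q_p$ from $\mathcal C_p$ in the same way. Let $Q_0$ be the corresponding matrix in which all core columns are merged.

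The conditions of our theorems depend on $B$ through $L$ and two further numbers. Let $d$ be the largest number in $(0,1]$ such that, for every $p$,

- $\|\bar P_p(B_{:,v}-B_{:,v'})\|^2\ge d$ for $v,v'$ in different classes of $\mathcal C_p$, and
- $\|(B_{u,:}-B_{u',:})\bar Q_p\|^2\ge d$ for $u,u'$ in different classes of $\mathcal R_{p+1}$.

With $\omega:=\max\{1,\max_p (1+t'_p)/(1+t_{p+1})\}$, the two numbers are
$$\kappa:=\omega/d,\qquad \beta:=\|(I-\mathbf 1\mathbf 1^\top/L)B\|_2^2 .$$
Since $B$ has integer entries, $d\ge1/L$. Also $\omega\le L$, so $\kappa\le L^2$. In our examples, $\kappa\le2$ and $\beta\le4$.

## 3 Algorithm: alternating SDP and its surplus trace

The feasible set for the rows is
$$\mathbb S_U=\{U\in\mathbb R^{n\times n}\mid U\succeq0,\ U\ge0,\ U\mathbf 1=\mathbf 1,\ \operatorname{Tr}U=K_R\},$$
and $\mathbb S_V$ is defined with $m$ and $K_C$.

> **Algorithm 1: Alternating SDP (Anonymous, n.d.)**
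>
> **Input:** $X$, $K_R$, $K_C$ and $V_0\succeq0$.
>
> **For** $p=1,2,\dots$:
>
> (a) Let $U_p$ maximize $\langle XV_{p-1}X^\top,U\rangle$ over $\mathbb S_U$.
>
> (b) Let $V_p$ maximize $\langle X^\top U_pX,V\rangle$ over $\mathbb S_V$.

If a maximizer is not unique, we take the one of least Frobenius norm. We omit the stopping rule, which only selects one of the iterates. The iterates do not change when $X$ is rescaled or a constant is added to all its entries. Hence the block means in (1) can be moved into $(0,1)$, as in the original model.

Suppose that a subproblem merges some core clusters and so has $t$ classes too few. It must still have trace $K_R$, which leaves a surplus of $t$. We show that it spends this surplus entirely on fitting the background noise.

Let $\mathbb W_s$ be the set of $n\times n$ matrices $W$ that vanish outside $\bigcup_{k\le R}C_k\times C_k$ and satisfy
$$W\succeq0,\qquad W\mathbf 1=0,\qquad W_{ij}\ge-1/b,\qquad \operatorname{Tr}W=s .$$
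Adding $\mathbf 1\mathbf 1^\top/b$ to a diagonal block of $W$ gives a symmetric stochastic matrix, so $W\preceq I$. Moreover, $WU^\star=0$ and $WM=0$. Define $\mathbb W'_s$ in the same way for the columns.

**Property 1.** *Let $P$ be the membership matrix of a row partition whose groups are the background clusters and $L-t$ unions of core clusters. For a symmetric $n\times n$ matrix $A$, put*
$$H=(I-P)A(I-P),\qquad D_{ij}=(e_i-e_j)^\top(A-H)(e_i-e_j).$$
*Suppose that $\lambda_-,\lambda_+>0$ satisfy the following conditions.*

*(a) $\lambda_{\max}(H_{\Gamma,\Gamma})<\lambda_-$.*

*(b) For every $k\le R$ and $S\subseteq C_k$ with $|S|\ge(1-10^{-4})b$, some unit vector $f\perp\mathbf 1$ supported on $S$ has $f^\top Af\ge\lambda_-$.*

*(c) $\langle A,W\rangle\le\lambda_+s$ whenever $W\in\mathbb W_s$ and $t\le s\le t+1$.*

*(d) For $i,j$ in different groups, $\ \frac12D_{ij}-H_{ij}\,1_{\{i,j\}\not\subseteq\Gamma}>2\lambda_+/a$.*

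*Then*
$$\operatorname*{argmax}_{U\in\mathbb S_U}\langle A,U\rangle=P+\operatorname*{argmax}_{W\in\mathbb W_t}\langle A,W\rangle .$$
*The same holds for the columns, with $R',b',E_l,\Gamma',\mathbb W'_s$ and $\mathbb S_V$.*

*Proof.* See Appendix A. □

**Remark 1.** For $t=0$, this is an exactness criterion in the spirit of Li et al. (2020) and Chen & Yang (2021). The necessary condition of Li et al. already shows that one large cluster raises the separation required between the others. Ailon et al. (2013) show that a different convex program can ignore small clusters exactly. We need the case $t>0$, where the solution may be fractional but its core part is still determined exactly.

## 4 Theoretical properties

In this section, $X$ follows (1) and (2), and $(U_p,V_p)$ is generated by Algorithm 1.

### 4.1 One step error

**Theorem 1.** *Each of the following holds with probability at least $1-e^{-\ell}$.*

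1. *If $V_0=I$ and $\beta\rho\le\sqrt{bm}/\gamma$, then $\|U_1-U^\star\|_{\mathsf F}^2\ge L-1$.*
2. *If $\rho\ge\gamma^2\Lambda$, then each of $U^\star,V^\star$ is the unique solution of the subproblem defined by the other.*
3. *If $V_0=I$ and $\rho\ge\max\{\gamma^2\Lambda,\ \gamma\sqrt{(b+a\ell)m}\}$, then $(U_p,V_p)=(U^\star,V^\star)$ for all $p\ge1$.*

*Proof.* See Appendix C. □

The truth is thus a fixed point once $\rho$ exceeds a multiple of $\Lambda$, whereas the first step needs $\beta\rho$ of order $\sqrt{bm}$. We next describe what happens between these scales.

### 4.2 $p$-step error

**Theorem 2.** *Suppose that $\rho\ge\gamma^2\kappa\Lambda$ and that one of the following holds.*

*(I) $V_0=I$ and $\beta\rho\le\sqrt{bm}/\gamma$.*

*(II) The rows of $B$ have equal sums, and $V_0=Q_0+\varepsilon I$ with*
$$0\le\varepsilon\le\frac{\sigma^2b}{\gamma(\|M\|_2^2+\sigma^2mn)} .\tag{3}$$

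*Then, with probability at least $1-e^{-\ell}$, for all $1\le p\le e^\ell$,*
$$U_p=P_p+W_p,\qquad V_p=Q_p+Z_p,\qquad W_p\in\mathbb W_{t_p},\quad Z_p\in\mathbb W'_{t'_p}.\tag{4}$$
*In particular,*
$$t_p\le\|U_p-U^\star\|_{\mathsf F}^2\le2t_p,\qquad t'_p\le\|V_p-V^\star\|_{\mathsf F}^2\le2t'_p .\tag{5}$$

*Proof.* See Appendix C. □

**Remark 2.** On this event, the algorithm becomes exact within $e^\ell$ rounds if and only if color refinement separates all rows and all columns of $B$. In that case it needs at most $L$ rounds. Core rows in one class of $\mathcal R_p$ have identical rows in $U_p$, so applying $K$-means to $U_p$ cannot distinguish them.

**Remark 3.** The range of $\rho$ in case (I) is nonempty for every $B$, with suitable sizes. Take $a=1$, $R=R'$, $b=3\gamma R'$ and $\ell=\ln(mn)$, and let $R'\to\infty$. Then $\Lambda=O(b\ln b)$, while $\sqrt{bm}\ge b\sqrt{R'}$.

**Remark 4.** The proof treats the background noise as setting a price for trace. In the first step the price has order $\sigma^2\sqrt{bm}$, and no split of the core is worth it. In later steps the price is $O(\sigma^2\omega b')$, so every split that is visible through the current partition is made. The price stays above $\sigma^2b/10$, which is enough to keep the other clusters exactly merged. Their signal is then averaged away in the next step.

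## 5 Examples and lower bounds

### 5.1 The number of rounds

Let $L$ be even and larger than an absolute constant. Let $a\ge1$ and $w\ge\gamma$ be integers with $aw\le e^{L/10}$. Take $h\ge\gamma\sigma$ and
$$R'=wL,\qquad R\in\{R',\ \gamma LR'\},\qquad b=3\gamma aR',\qquad b'=\gamma Lb,\qquad \ell=L .\tag{6}$$
The first choice of $R$ gives $K_R=K_C$, and the second gives $n=m$. Write $\bar\rho=\rho/(Lb)$.

The *cycle* $B^\circ$ has $B^\circ_{uv}=1$ if $v\equiv u$ or $v\equiv u+1\pmod L$, and zero entries otherwise. The *marked cycle* $B^\bullet$ is obtained by adding $1$ to every entry of column $1$ and subtracting $1$ from every entry of column $L$.

**Theorem 3.** *Assume (6) and $V_0=I$. Each of the following holds with probability at least $1-2e^{-L}$.*

1. *Let $B=B^\bullet$ and $6\gamma^2\le\bar\rho\le\sqrt w/\gamma$. Then $(U_p,V_p)=(U^\star,V^\star)$ if and only if $p\ge L/2$. Moreover,*
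$$L-2p\le\|U_p-U^\star\|_{\mathsf F}^2\le2(L-2p),\qquad 2\le p\le L/2 .$$
2. *Let $B=B^\circ$ and $6\gamma^2\le\bar\rho\le\sqrt w/\gamma$. Then $(U^\star,V^\star)$ is a fixed point, but*
$$\|U_p-U^\star\|_{\mathsf F}^2\ge L-1,\qquad \|V_p-V^\star\|_{\mathsf F}^2\ge L-1,\qquad 1\le p\le e^L .$$
3. *Let $B$ be either pattern and $\bar\rho\ge\gamma^2\sqrt w$. Then $(U_1,V_1)=(U^\star,V^\star)$.*

*Proof.* See Appendix D. □

**Remark 5.** Fix $w=36\gamma^6$, so that the range of $\bar\rho$ is nonempty. For $R=R'$, part 1 gives $\Theta(K_R)$ rounds. If also $a=1$, this is $\Theta(\sqrt n)$ rounds, with $m=\Theta(n^{3/2})$. For $R=\gamma LR'$ and $a=1$, it gives $\Theta(n^{1/3})$ rounds on a square matrix. Singleton clusters are not essential: $a$ may be exponentially large in $L$, while all ratios of cluster sizes stay $O(L^2)$.

**Remark 6.** The upper end of the range in part 2 and the lower end in part 3 differ by the factor $\gamma^{3/2}$ in $\sigma$. On the cycle, a sufficient condition of the form $\sigma\le\sigma_0$ therefore improves by at most a constant when one round is replaced by $e^L$ rounds. On the marked cycle, which has the same cluster sizes and the same differences between core rows, $L/2$ rounds gain a factor of order at least $w^{1/4}$ over one round. This factor is a power of $n$ when $a=1$ and $w=L$.

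### 5.2 The initial value

In Theorem 3, the ratio of $n$ to the smallest cluster size grows with $L$. The $O(1/\sqrt n)$ rate of Anonymous (n.d.) is not asserted in that regime. The next example satisfies its size assumptions and changes only $V_0$. Take
$$B=I_2,\qquad R=R'=2\gamma,\qquad b=4\gamma a,\qquad b'=8\gamma^2a,\qquad h=\delta=1 .\tag{7}$$
The numbers of clusters and the block means are fixed. Both dimensions and all cluster sizes are fixed multiples of $a$.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Assume (7), let $a$ be sufficiently large, and let $0<\sigma\le\gamma^{-2}$ and $0<\varepsilon\le c\sigma^2/n$. With probability at least $1-2e^{-a}$, the algorithm started at $I$ is exact after one round, whereas the algorithm started at $V_0=Q_0+\varepsilon I\succ0$ satisfies*
$$\|U_p-U^\star\|_{\mathsf F}\ge1,\qquad \|V_p-V^\star\|_{\mathsf F}\ge1,\qquad 1\le p\le e^a .$$

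*Proof.* See Appendix D. □

## 6 Conclusion

On the Gaussian checkerboards constructed here, the alternating SDP algorithm inherits both the running time and the failures of color refinement. A general guarantee therefore cannot promise fast convergence whenever recovery is eventually achieved, an unbounded gain in noise tolerance from polynomially many rounds, or success from every positive definite initial value. Our constants are large and have not been optimized. We do not treat equal cluster sizes, Bernoulli noise or the low-rank variant of the algorithm. We also leave open whether other Gaussian checkerboards need more than linearly many rounds in the number of clusters.

## References

N. Ailon, Y. Chen, and H. Xu. Breaking the small cluster barrier of graph clustering. In *ICML*, 2013.

B. P. W. Ames. Guaranteed clustering and biclustering via semidefinite programming. *Math. Program.*, 147:429–465, 2014.

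Anonymous. Efficient block bi-clustering by alternating semidefinite programming relaxation. Manuscript under double-blind review, n.d.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inf. Theory*, 67, 2021.

B. Even, C. Giraud, and N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647, 2025.

Y. Fei and Y. Chen. Hidden integrality of SDP relaxations for sub-Gaussian mixture models. In *COLT*, 2018.

C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed $K$-means. *Math. Stat. Learn.*, 1, 2018.

M. Grohe, K. Kersting, M. Mladenov, and E. Selman. Dimension reduction via colour refinement. In *ESA*, 2014.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

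R. Han, Y. Luo, M. Wang, and A. R. Zhang. Exact clustering in tensor block model: statistical optimality and computational limit. *J. R. Stat. Soc. B*, 84, 2022.

K. Kersting, M. Mladenov, R. Garnett, and M. Grohe. Power iterated color refinement. In *AAAI*, 2014.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28, 2000.

R. R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov, and T. Bendory. The catastrophic failure of the $k$-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.

X. Li, Y. Li, S. Ling, T. Strohmer, and K. Wei. When do birds of a feather flock together? $k$-means, proximity, and conic programming. *Math. Program.*, 179, 2020.

Y. Lu and H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.

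J. Peng and Y. Wei. Approximating $K$-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 18:186–205, 2007.

A. Vattani. $k$-means requires exponentially many iterations even in the plane. *Discrete Comput. Geom.*, 45, 2011.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, pp. 210–268, 2012.

Y. Zhong and N. Boumal. Near-optimal bounds for phase synchronization. *SIAM J. Optim.*, 28, 2018.

## A Proof of Property 1

We give the proof for the rows. From (2) it uses only $t\le10^{-4}R$ and $t\le b/a$, whose analogues hold for the columns. The splitting $A=H+(A-H)$ is standard in the analysis of clustering SDPs; see Fei & Chen (2018) and Giraud & Verzelen (2018).

**The price of trace.** Let $J(s)=\max_{W\in\mathbb W_s}\langle A,W\rangle$ for $0\le s\le R(b-1)$. This function is concave and $J(0)=0$. Let $\lambda$ be its right derivative at $t$.

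For $t<s\le t+1$, concavity gives $J(t)\ge(t/s)J(s)$. By (c), it follows that $J(s)-J(t)\le\lambda_+(s-t)$. Hence $\lambda\le\lambda_+$.

Let $W^\circ$ attain $J(t)$. One of its blocks, say the one on $C_k$, has trace at most $t/R\le10^{-4}$. So $S=\{i\in C_k: W^\circ_{ii}<1/b\}$ has at least $(1-10^{-4})b$ elements. Since $W^\circ\succeq0$, we have $|W^\circ_{ij}|<1/b$ on $S\times S$. For the vector $f$ in (b) and all small $x>0$, we get $W^\circ+xff^\top\in\mathbb W_{t+x}$. Hence $\lambda\ge\lambda_-$. In summary,
$$J(s)\le J(t)+\lambda(s-t)\ \text{ for all }s,\qquad \lambda_-\le\lambda\le\lambda_+ .\tag{8}$$

**Decomposition of a feasible matrix.** Take $U\in\mathbb S_U$ and put $\Pi=I-P$. For each group $G$, let $\xi_G=\sum_{i\in G,\,j\notin G}U_{ij}$, and let $\xi=\sum_G\xi_G$. Let $W$ keep the blocks of $\Pi U\Pi$ on the sets $C_k\times C_k$ and be zero elsewhere. Put $s=\operatorname{Tr}W$ and $g=\operatorname{Tr}(\Pi U\Pi)_{\Gamma,\Gamma}\ge0$. There are $K_R-t$ groups, each of size at least $a$, so
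$$s+g=K_R-\operatorname{Tr}(PU)=t+\sum_G\frac{\xi_G}{|G|}\le t+\frac{\xi}{a}.\tag{9}$$

For $i\in C_k$, let $r_i=\sum_{j\in C_k}U_{ij}\le1$. With $\eta=\xi/b$, for $i,j\in C_k$ we have
$$W_{ij}=U_{ij}-\frac{r_i+r_j}{b}+\frac{b-\xi_{C_k}}{b^2}\ge-\frac{1+\eta}{b}.$$
Thus $W/(1+\eta)\in\mathbb W_{s/(1+\eta)}$. Using (8), then (9), $J(t)\le\lambda_+t$ and $\eta t\le\xi/a$, we obtain
$$\begin{aligned}\langle A,W\rangle&\le J(t)+\lambda(s-t)+\eta\,(J(t)-\lambda t)\\&\le J(t)-\lambda_-g+2\lambda_+\xi/a .\end{aligned}\tag{10}$$

Since $U\mathbf 1=\mathbf 1$ and $\operatorname{Tr}(A-H)=\langle A,P\rangle$,
$$\langle A-H,U\rangle=\langle A,P\rangle-\tfrac12\sum_{i,j}U_{ij}D_{ij}.$$
If $i,j$ lie in the same group, then $\Pi(e_i-e_j)=e_i-e_j$, so $D_{ij}=0$.

In $\langle H,U\rangle$, the diagonal background blocks contribute $\langle A,W\rangle$. The block on $\Gamma\times\Gamma$ contributes $\langle H_{\Gamma,\Gamma},(\Pi U\Pi)_{\Gamma,\Gamma}\rangle\le\lambda_0g$, where $\lambda_0=\lambda_{\max}(H_{\Gamma,\Gamma})$. All other entries of $H$ appear in (d). Let $\nu$ be the minimum of the left side of (d). Together with (10), this gives
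$$\langle A,U\rangle\le\langle A,P\rangle+J(t)-(\nu-2\lambda_+/a)\,\xi-(\lambda_--\lambda_0)\,g .$$

Both coefficients in parentheses are positive. The feasible matrix $P+W^\circ$ has value $\langle A,P\rangle+J(t)$. Hence every maximizer has $\xi=g=0$. The equality $\xi=0$ makes $U$ block diagonal with $UP=P$. Then $g=0$ gives $U=P+W$ with $W\in\mathbb W_t$. Since $P+\mathbb W_t\subseteq\mathbb S_U$, the claim follows. □

We will check (d) through the following observation. Let $A=YY^\top$, and let $\mu_i$ and $z_i$ be the rows of $PY$ and $(I-P)Y$. Then
$$H_{ij}=\langle z_i,z_j\rangle,\qquad D_{ij}=\|\mu_i-\mu_j\|^2+2\langle\mu_i-\mu_j,z_i-z_j\rangle .\tag{11}$$
Consequently,
$$\|z_i\|,\|z_j\|\le\tfrac1{10}\|\mu_i-\mu_j\|\quad\Longrightarrow\quad \tfrac12D_{ij}-|H_{ij}|\ge\tfrac14\|\mu_i-\mu_j\|^2 .\tag{12}$$

## B Bounds for the noise matrix

In Appendices B and C we rescale so that $\sigma=1$. The constants in $\lesssim$ and $O(\cdot)$ are absolute and do not depend on $\gamma$, which is chosen last. From (2),
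$$Rb\ge n/2,\qquad R'b'\ge m/2,\qquad b'\le n,\qquad Lb'\le m,\qquad K_C\le b/\gamma,\qquad K_R\le2R\le2Lb .$$

We use four standard facts. Here $G$ is a $q\times r$ standard Gaussian matrix and $x>0$.

- **(G1)** For a fixed matrix $S$, $\|GS\|_2\le\|S\|_{\mathsf F}+(\sqrt q+x)\|S\|_2$ with probability at least $1-e^{-x^2/2}$ (Halko et al., 2011, Propositions 10.1 and 10.3).
- **(G2)** If $q\le r$, all singular values of $G$ lie within $\sqrt q+x$ of $\sqrt r$ with probability at least $1-2e^{-x^2/2}$ (Vershynin, 2012, Corollary 5.35).
- **(G3)** $\mathbb P(\chi_r^2\le r-2\sqrt{rx})\le e^{-x}$ (Laurent & Massart, 2000, Lemma 1).
- **(G4)** If $\theta$ is uniform on the unit sphere of $\mathbb R^r$ and $\|u\|=1$, then $\mathbb P(|\langle u,\theta\rangle|>x)\le2e^{-rx^2/2}$ (Ball, 1997, Lemma 2.2).

**Lemma 1.** *With probability $1-O(e^{-2\ell})$, the following hold for all $k\le R$ and $l\le R'$.*

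1. *The rows of $N$ have norm at most $2\sqrt m$, and its columns have norm at most $2\sqrt n$. The rows of $NV^\star$ have squared norm $O(R'+\ell)$. The columns of $U^\star N$ have squared norm $O(R+\ell)$.*
2. *We have*
$$\|N_{C_k,:}V^\star\|_2^2\lesssim b,\quad \|N_{\Gamma,:}V^\star\|_2^2\lesssim b/\gamma,\quad \|U^\star N_{:,E_l}\|_2^2\lesssim b',\quad \|U^\star N_{:,\Gamma'}\|_2^2\lesssim Lb .$$
3. *For all $s\le L$ and all $W\in\mathbb W_s$,*
$$\|W^{1/2}N_{:,E_l}\|_2^2\lesssim\min(1,s)\,b',\qquad \|W^{1/2}N_{:,\Gamma'}\|_{\mathsf F}^2\lesssim Lb .$$
4. *On $C_k$, at least a quarter of the entries of $N\mathbf 1/\sqrt m$ are $\ge1/2$, and at least a quarter are $\le-1/2$. The same holds for $N^\top\mathbf 1/\sqrt n$ on $E_l$.*
5. *We have $\|N_{\Gamma,:}N_{\Gamma,:}^\top-mI\|_2\lesssim\sqrt{bm/\gamma}$. The matrix $F_k=N_{C_k,:}N_{C_k,:}^\top-mI$ has norm at most $5\sqrt{bm}$, and at least $b/2000$ of its eigenvalues are $\ge\sqrt{bm}/400$.*

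*Proof.* Parts 1 and 2 follow from (G1) with $x=O(\sqrt\ell)$ and a union bound, since $mn\le e^\ell$.

For part 3, there are at most $(R+1)^L\le e^{L\ell}$ unions $S$ of at most $L$ background row clusters. By (G1) with $x=O(\sqrt{L\ell})$, all of them satisfy
$$\|N_{S,E_l}\|_2^2\lesssim Lb+b'+L\ell\lesssim b'.$$
Let $s>0$, let $\alpha_k=\|W_{C_k,C_k}\|_2$, and let $I_{C_k}$ be the coordinate projection on $C_k$. Then $W\preceq\sum_k\alpha_kI_{C_k}$. The vector $\alpha/\min(1,s)$ has entries in $[0,1]$ and sum at most $L$. It is therefore a convex combination of indicators of sets of size at most $L$, which proves the first bound. The second follows from $\|N_{C_k,\Gamma'}\|_2^2\lesssim b$, again by (G1), and from $\operatorname{Tr}W\le L$.

Part 4 follows from Hoeffding's inequality, since $\mathbb P(\mathcal N(0,1)\ge1/2)>0.3$ and $b'\ge b\ge\gamma\ell$.

The norm bounds in part 5 follow from (G2), with $x=O(\sqrt\ell)$ and $x=\sqrt b$ respectively. To count eigenvalues, split $N_{C_k,:}$ into $G_1$ and $G_2$, with $\lfloor b/2\rfloor$ and $\lceil b/2\rceil$ rows. By (G2) and (G3), the following hold outside an event of probability $e^{-\Omega(b)}$:

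- The smallest singular value of $G_1$ is at least $\sqrt m/2$.
- The projection of $G_2$ on the row space of $G_1$ has squared Frobenius norm at least $b^2/8$.
- $\operatorname{Tr}F_k\ge-2b\sqrt m$.

The first two give $\|F_k\|_{\mathsf F}^2\ge2\|G_2G_1^\top\|_{\mathsf F}^2\ge b^2m/16$. Thus the eigenvalues $x_i$ of $F_k/\sqrt{bm}$ satisfy
$$|x_i|\le5,\qquad \sum_ix_i^2\ge b/16,\qquad \sum_ix_i\ge-2\sqrt b .$$
Hence $\sum_i|x_i|\ge b/80$, and the positive $x_i$ sum to at least $b/160-\sqrt b\ge b/200$. Those below $1/400$ contribute at most $b/400$. Each of the others is at most $5$, so there are at least $b/2000$ of them. A union bound over $k$ finishes the proof. □

## C Proof of Theorems 1 and 2

### C.1 An auxiliary sequence

We treat cases (I) and (II) of Theorem 2 together with two further cases:

- (III) $V_0=V^\star$, under the hypothesis of Theorem 1, part 2.
- (IV) $V_0=I$, under the hypothesis of Theorem 1, part 3.

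In (III) and (IV), let all $\mathcal R_p$ and $\mathcal C_p$ be the partitions into singletons. They obey the recursion of Section 2.2, because $B$ has distinct rows and columns, and they have $d=\omega=1$. In all four cases $\rho d\ge\gamma^2\omega\Lambda$, and so
$$a\delta^2d\ge\gamma^2\Lambda/a\ge\gamma^2(R+R'+\ell),\qquad a\delta^2d\ge\gamma\omega b'/a .\tag{13}$$

As in leave-one-out analyses (e.g., Zhong & Boumal, 2018), we introduce a sequence that ignores part of the noise. Set $\tilde V_0=V_0$. For $p\ge1$, let
$$\tilde U_p=P_p+W_p,\qquad \tilde V_p=Q_p+Z_p .$$
Here $W_p$ is the least-norm maximizer of $\langle X\tilde V_{p-1}X^\top,\cdot\rangle$ on $\mathbb W_{t_p}$, and $Z_p$ is the least-norm maximizer of $\langle X^\top\tilde U_pX,\cdot\rangle$ on $\mathbb W'_{t'_p}$. This sequence has two useful features.

**Independence.** The problem defining $W_q$ uses only $\tilde V_{q-1}$ and the background rows of $X$. The problem defining $Z_q$ uses only $W_q$, the background rows and $P_qX$. Since the partitions refine each other, $\tilde V_p$ is a function of the background rows of $N$ and of $P_{p+1}N$. It is therefore independent of the core rows of $(I-P_{p+1})N$.

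**Invariance.** Let $\mathcal E\subseteq\mathbb R^m$ consist of the vectors supported on $\Gamma'$ that sum to zero on each core cluster. Let $\mathsf O$ be an orthogonal matrix that fixes $\mathcal E^\perp$ pointwise. Then $M\mathsf O=M$, $\mathsf O\tilde V_p\mathsf O^\top=\tilde V_p$ for $p\ge0$, and $\mathsf OZ\mathsf O^\top=Z$ for $Z\in\mathbb W'_s$. By induction, replacing $N$ by $N\mathsf O$ leaves every $W_p$ and $Z_p$ unchanged.

We now check the conditions of Property 1 along the auxiliary sequence. The estimates below hold on the event of Lemma 1, outside a further event of probability $O(e^{-3\ell})$ for each step.

### C.2 Row steps after the first

Let $p\ge1$, $P=P_{p+1}$, $t=t_{p+1}$, and $A=YY^\top$ with $Y=X\tilde V_p^{1/2}$. Since $\tilde V_p^{1/2}=Q_p+Z_p^{1/2}$, we have $M\tilde V_p^{1/2}=MQ_p$. The definition of $\mathcal R_{p+1}$ gives $(I-P)MQ_p=0$. Hence
$$(I-P)Y=(I-P)N\tilde V_p^{1/2}.$$

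*Condition (a).* Condition on $\tilde V_p$, which has norm $1$ and trace at most $K_C$. Independence and (G1) give
$$\|H_{\Gamma,\Gamma}\|_2\lesssim aL+K_C+\ell\lesssim b/\gamma,\qquad \max_{i\in\Gamma}\|z_i\|^2\lesssim R'+\ell .\tag{14}$$
So (a) holds with $\lambda_-=b/10$.

*Condition (b).* Let $y=N\mathbf 1/\sqrt m$ and $r=\lceil b/5\rceil$. By Lemma 1(4), the set $S$ contains $r$ indices with $y_i\ge1/2$ and $r$ indices with $y_i\le-1/2$. Let $f_i=\operatorname{sign}(y_i)/\sqrt{2r}$ on these indices, and $f_i=0$ elsewhere. Then $f\perp\mathbf 1$ and $f^\top M=0$. Since $\tilde V_p\succeq\mathbf 1\mathbf 1^\top/m$,
$$f^\top Af\ge(f^\top y)^2\ge r/2\ge b/10 .$$

*Condition (c).* Let $W\in\mathbb W_s$ with $t\le s\le t+1\le L$. By Lemma 1(2) and (3),
$$\begin{aligned}\langle A,W\rangle&=\langle NQ_pN^\top,W\rangle+\sum_l\big\langle N_{:,E_l}^\top WN_{:,E_l},(Z_p)_{E_l,E_l}\big\rangle\\&\lesssim sb+\min(1,s)\,b'\operatorname{Tr}Z_p .\end{aligned}$$
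Here $\min(1,s)\le2s/(1+t)$ and $\operatorname{Tr}Z_p\le\omega(1+t)$. So (c) holds with $\lambda_+=O(\omega b')$.

*Condition (d), core pairs.* Let $i,j\in\Gamma$ lie in different groups. By the definition of $d$ and Lemma 1(1),
$$\|\mu_i-\mu_j\|\ge\|(\mu_i-\mu_j)Q_p\|\ge\sqrt{a\delta^2d}-O(\sqrt{R'+\ell}).$$
By (12), (13) and (14), the left side of (d) is at least $a\delta^2d/8\ge\gamma\omega b'/(8a)$. This exceeds $2\lambda_+/a$.

*Condition (d), other pairs.* Now $k(i)\ne k(j)$, so the signal parts of $\mu_i$ and $\mu_j$ differ by at least $h$ in every background column. By Lemma 1(1),
$$\|\mu_i-\mu_j\|\ge h\sqrt{m/2}-4\sqrt m,\qquad \|z_i\|,\|z_j\|\le5\sqrt m .\tag{15}$$
By (12), the left side of (d) is at least $h^2m/16$. This suffices, since $h\ge\gamma$ and $\lambda_+\lesssim Lb'\le m$.

### C.3 Column steps

Let $p\ge1$. We apply the column version of Property 1 to $Q_p$ and $A=YY^\top$, with $Y=X^\top\tilde U_p^{1/2}$. The definition of $\mathcal C_p$ gives
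$$(I-Q_p)Y=(I-Q_p)N^\top\tilde U_p^{1/2}.$$

*Conditions (a), (b) and (c).* Since $\tilde U_p\preceq U^\star+W_p$, Lemma 1(2) and (3) yield
$$\|\tilde U_p^{1/2}N_{:,\Gamma'}\|_2^2\lesssim Lb=b'/\gamma,\qquad \|\tilde U_p^{1/2}N_{:,E_l}\|_2^2\lesssim b' .$$
These give (a) with $\lambda_-=b'/10$, and (c) with $\lambda_+=O(b')$. Condition (b) follows from Lemma 1(4) as in Section C.2.

*Condition (d).* For pairs not contained in $\Gamma'$, (15) holds with $n$ in place of $m$. This suffices because $b'\le n$.

For core pairs, we first bound $z_j$ for $j\in\Gamma'$. We have
$$z_j^\top=P_pN(I-Q_p)e_j+W_p^{1/2}N(V^\star-Q_p)e_j+W_p^{1/2}N(I-V^\star)e_j .$$
The first term has squared norm $O(R+\ell)$ by Lemma 1(1). The vector $(V^\star-Q_p)e_j$ is supported on $\Gamma'$ and has squared norm at most $1/a$. So the second term has squared norm $O(Lb/a)$ by Lemma 1(3).

The third term vanishes if $a=1$. Otherwise $\dim\mathcal E=L(a-1)\ge La/2$. Let $T$ be the restriction of $W_p^{1/2}N$ to $\mathcal E$, and let $v=(I-V^\star)e_j\in\mathcal E$. By invariance, $T$ has the same law as $T\mathsf O$, where $\mathsf O$ is an independent uniform orthogonal transformation of $\mathcal E$. Apply (G4) to $\mathsf Ov/\|v\|$ and each right singular vector of $T$. A union bound over these vectors and over $j$ gives
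$$\|Tv\|^2\lesssim\frac{\ell\,\|T\|_{\mathsf F}^2}{La}$$
with probability $1-O(e^{-3\ell})$. By Lemma 1(3), this is $O(\ell b/a)$. Altogether, $\|z_j\|^2\lesssim\Lambda/a$.

For core columns $j,j'$ in different groups, the definition of $d$ and Lemma 1(1) give
$$\|\mu_j-\mu_{j'}\|\ge\|(\mu_j-\mu_{j'})P_p\|\ge\sqrt{a\delta^2d}-O(\sqrt{R+\ell}).$$
Now (12) and (13) imply (d).

### C.4 The first row step

**Cases (II) and (III).** Section C.2 applies unchanged to the deterministic matrix $V^\star$, with no surplus term. This settles (III). It also applies to $Q_0$ in case (II), because equal row sums give $(I-P_1)MQ_0=0$.

It remains to add $\varepsilon XX^\top\succeq0$ to $A$. By (3) and Lemma 1(1), this matrix has norm at most $\varepsilon(2\|M\|_2^2+8mn)\le8b/\gamma$. Adding it preserves (b), and changes $\|H_{\Gamma,\Gamma}\|_2$, $\lambda_+$, $D_{ij}$ and $H_{ij}$ by $O(b/\gamma)$. The margins in (14) and (15) absorb these changes. There are no core pairs to check, since the core is a single group.

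**Cases (I) and (IV).** Since the trace is fixed, we may use $A=XX^\top-mI$. Let $P=P_1$, and let $M_0$ consist of the core rows of $(I-P)M$. In case (I), $\|M_0\|_2^2=\beta\rho\le\sqrt{bm}/\gamma$. In case (IV), $M_0=0$. Take
$$\lambda_-=\sqrt{bm}/400,\qquad \lambda_+=5\sqrt{bm}.$$

Since $M_0=M_0V^\star$, Lemma 1(2) and (5) give
$$\|H_{\Gamma,\Gamma}\|_2\le2\|M_0\|_2^2+\|N_{\Gamma,:}V^\star\|_2^2+\|N_{\Gamma,:}N_{\Gamma,:}^\top-mI\|_2\lesssim\sqrt{bm/\gamma},$$
which proves (a).

The vectors $f\perp\mathbf 1$ supported on $S$ form a subspace of $\mathbb R^{C_k}$ of codimension at most $10^{-4}b+1<b/2000$. On this subspace, $f^\top Af=f^\top F_kf$. By Lemma 1(5), it meets the span of the eigenvectors of $F_k$ with eigenvalues at least $\lambda_-$ nontrivially. This proves (b). The bound $\|F_k\|_2\le\lambda_+$ proves (c).

For $i,j$ in different groups, the shift $-mI$ leaves $H_{ij}$ unchanged and lowers $D_{ij}$ in (11) by $m(P_{ii}+P_{jj})\le2m$. For pairs not contained in $\Gamma$, (15) holds with $Y=X$, because $\|M_0\|_2\le\sqrt m$. The left side of (d) is then at least $h^2m/16-m>2\lambda_+$. This completes case (I), which has no core pairs. No lower bound on $\rho$ was used in this step.

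In case (IV), let $i,j$ lie in different core clusters. Write $\mu_i-\mu_j=\Delta+\zeta$, where $\Delta=M_{i,:}-M_{j,:}$ and $\zeta\sim\mathcal N(0,(2/a)I_m)$. The vector $z_i-z_j$ is independent of $\zeta$ and has law $\mathcal N(0,2(1-1/a)I_m)$. By (11),
$$D_{ij}=\|\Delta\|^2+2\langle\Delta,\zeta+z_i-z_j\rangle+\Big(\|\zeta\|^2-\frac{2m}a\Big)+2\langle\zeta,z_i-z_j\rangle .$$
Gaussian tail bounds, (G1), (G3) and a union bound over the pairs give
$$D_{ij}\ge\|\Delta\|^2-O\big(\|\Delta\|\sqrt\ell+\sqrt{m\ell/a}\big).$$
By the hypotheses of case (IV),
$$\|\Delta\|^2\ge a\delta^2\ge\gamma\max\big\{\ell,\ \sqrt{m\ell/a},\ \sqrt{bm}/a\big\}.$$
Hence $D_{ij}\ge a\delta^2/2>4\lambda_+/a$, which proves (d).

### C.5 Completion of the proofs

By a union bound, Property 1 applies to all auxiliary subproblems in the first $e^\ell$ rounds, outside an event of probability
$$O(e^{-2\ell})+e^\ell\,O(e^{-3\ell})\le e^{-\ell}.$$
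Since $\|P+W\|_{\mathsf F}^2=\|P\|_{\mathsf F}^2+\|W\|_{\mathsf F}^2$, the algorithm and the auxiliary sequence break ties in the same way. By induction, $(U_p,V_p)=(\tilde U_p,\tilde V_p)$ for $p\le e^\ell$. This is (4).

The matrix $U^\star-P_p$ is a projection of rank $t_p$ supported on the core. The matrix $W_p$ is supported on the background, with $0\preceq W_p\preceq I$ and trace $t_p$. Therefore
$$\|U_p-U^\star\|_{\mathsf F}^2=t_p+\|W_p\|_{\mathsf F}^2\in[t_p,2t_p].$$
The same argument applies to $V_p$. This proves (5) and Theorem 2.

Part 1 of Theorem 1 follows from the first row step of case (I) alone. Part 2 is the first round of case (III), where uniqueness holds because $\mathbb W_0$ and $\mathbb W'_0$ contain only the zero matrix. Part 3 is case (IV): the first two rounds both return $(U^\star,V^\star)$, so all later rounds do too. □

## D Proof of Theorems 3 and 4

**Lemma 2.** *Both $B^\circ$ and $B^\bullet$ have $\beta\le4$ and $\kappa\le2$. For $B^\circ$, $t_p=t'_p=L-1$ for all $p$. For $B^\bullet$, $t_1=L-1$, $t_p=L-2p$ for $2\le p\le L/2$, and $t'_{L/2}=0$.*

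*Proof.* Both matrices have distinct rows and distinct columns. Centering the columns removes the marks, so $\beta\le\|B^\circ\|_2^2=4$. All row and column sums of $B^\circ$ equal $2$. Its partitions therefore stay trivial, and $\kappa=1$.

For $B^\bullet$, we claim that $\mathcal C_p$ consists of $\{p+1,\dots,L-p\}$ and singletons for $1\le p<L/2$. We also claim that $\mathcal R_p$ consists of $\{p,\dots,L-p\}$ and singletons for $2\le p\le L/2$.

The column sums are $2+L,2,\dots,2,2-L$, which gives $\mathcal C_1$. The sum of a marked column differs by at least $L$ from that of any other column. After applying any $\bar P_p$, their squared distance is thus at least $L$. For all other comparisons of rows or columns, the marks cancel and we may use $B^\circ$.

Assume the claim for $\mathcal C_p$, with $p<L/2$. The singleton columns form a cyclic arc of length between $2$ and $L-2$. Rows $p+1,\dots,L-p-1$ have both their ones outside this arc, so they have equal class sums. The support of every other row meets the arc in a nonempty set that determines the row. This gives $\mathcal R_{p+1}$, and rows in different classes differ in a singleton column.

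If $p+1<L/2$, apply the same argument to the arc of singleton rows, noting that column $v$ has its ones in rows $v-1$ and $v$. This gives $\mathcal C_{p+1}$. If $p+1=L/2$, all rows are singletons, and hence so are all columns.

Every separation found above is at least $1$, so $d=1$. For $p<L/2$,
$$\frac{1+t'_p}{1+t_{p+1}}=\frac{L-2p}{L-2p-1}\le2,$$
and the ratio is $1$ afterwards. Hence $\kappa\le2$. □

*Proof of Theorem 3.* Under (6), $n\le m=3\gamma^2aw^2L^3+aL$. Thus $\ln(mn)\le0.4L+2\ln(4\gamma^2L^3)\le L$ for large $L$. The other conditions in (2) are immediate. Moreover,
$$\Lambda\le3Lb,\qquad a\ell\le b,\qquad \gamma w(Lb)^2\le bm\le2\gamma w(Lb)^2 .$$

If $6\gamma^2\le\bar\rho\le\sqrt w/\gamma$, Lemma 2 gives $\rho\ge\gamma^2\kappa\Lambda$ and $\beta\rho\le\sqrt{bm}/\gamma$. So Theorem 2(I) applies, and (5) gives the error bounds in parts 1 and 2. For $B^\bullet$, rounds $L/2$ and $L/2+1$ both return the truth, so all later rounds do too. The fixed point statement is Theorem 1, part 2.

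If $\bar\rho\ge\gamma^2\sqrt w$, then $\rho\ge\gamma^2\Lambda$ and
$$\rho\ge2\gamma^{3/2}\sqrt w\,Lb\ge\gamma\sqrt{(b+a\ell)m}.$$
Part 3 now follows from Theorem 1, part 3. □

*Proof of Theorem 4.* Take $\ell=a$. Since $n=(8\gamma^2+2)a$ and $m=(16\gamma^3+2)a$, condition (2) holds for large $a$. The matrix $I_2$ has constant row and column sums, so $\kappa=1$ and $t_p=t'_p=1$ for all $p$. Also,
$$\Lambda=4\gamma a(a+3)\le8\gamma a^2,\qquad \rho=a^2/\sigma^2\ge\gamma^4a^2\ge\gamma^2\Lambda .$$
The entries of $M$ are at most $4\gamma$ in absolute value. Hence the right side of (3) is at least $c\sigma^2/n$ for an absolute constant $c>0$. Theorem 2(II) gives the lower bounds from $V_0=Q_0+\varepsilon I$.

Finally, $\gamma\sqrt{(b+a\ell)m}$ grows like $a^{3/2}$, so it is at most $\rho$ for large $a$. Theorem 1, part 3, gives exact recovery from $V_0=I$. A union bound over the two events completes the proof. □
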